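# From Centers of Gravity to Capacity-Achieving Active Learning of Halfspaces on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting-plane methods suggest a simple active learning rule: query the example closest to the hyperplane defined by the center of gravity of the posterior. We show that this rule reaches the Shannon limit for homogeneous halfspaces with standard Gaussian data and labels flipped independently at a known rate $\eta<1/2$. For any prior on any class of halfspaces, the number of labels it needs is at most about the metric entropy of the class divided by the capacity $1-h(\eta)$, plus a logarithmic term that includes a few random queries. For the uniform prior and fixed $\eta$, it reaches expected error $\varepsilon$ on every target with $(1+o(1))\,d\log_2(1/\varepsilon)/(1-h(\eta))$ labels as $d\to\infty$ and $\varepsilon\to0$. No algorithm improves this leading term. Polynomially many unlabeled points suffice. The main tool is an amortized partition theorem for centers of gravity that requires no convexity.

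## I. Introduction

We determine how much a learner gains from labels requested at the center of gravity. Louche and Ralaivola [1] derived this query rule from cutting-plane methods and named it Active-BPM, after the Bayes Point Machine [3]. In their experiments it outperforms the Active-SVM of Tong and Koller [2]. They support it with an extension of Grünbaum's theorem [4], by which a cut through the center of gravity of a convex body leaves at least a fraction $1/e$ of the volume on each side.

That argument leaves three questions open. A version space of small volume may be long and thin, so does the error decrease? A split into fractions $1/e$ and $1-1/e$ carries less than one bit, so are labels wasted? Does anything survive when noise or a structured prior destroys convexity? We answer all three for Gaussian data.

Let $d\ge2$ and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Unlabeled points are independent $N(0,I_d)$ vectors. A target $w^*$ is drawn, independently of them, from a prior $\mu_0$ on a class $\mathcal K\subseteq\mathbb S$. The label of $x$ is $\operatorname{sign}\langle w^*,x\rangle$, flipped independently with known probability $\eta\in[0,1/2)$. We set $\operatorname{sign}0=1$. The error of $u\in\mathbb S$ is

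$$\operatorname{err}(u)=\Pr_x\big[\operatorname{sign}\langle u,x\rangle\ne\operatorname{sign}\langle w^*,x\rangle\big]=\angle(u,w^*)/\pi .$$

Write $H(r)$ for the base-2 logarithm of the least number of Euclidean balls of radius $r$, centered on $\mathbb S$, that cover $\mathcal K$. With $h$ the binary entropy in bits, put

$$\rho=1-2\eta,\qquad C=1-h(\eta).$$

A label carries at most $C$ bits. Our main result, Theorem 2, says that for every $\alpha\in(0,1/2]$ the expected error is at most $\varepsilon$ once the number $m$ of queries satisfies

$$mC\ \ge\ (1+\alpha)\,H\!\left(\frac{\alpha^2\varepsilon}{A}\right)+\frac A\alpha\log_2\frac m\varepsilon, \tag{1}$$

where $A$ is an absolute constant. The theorem covers three ways of generating queries, described in Section II. It uses $O(\log(1/\varepsilon)/C)$ further random labels, which are not needed for the uniform prior without noise. Conversely, every class has a prior under which any algorithm needs $((1-\alpha)H(7\varepsilon/\alpha)-1)/C$ labels. We count labels and unlabeled points, and make no claim about running time.

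### A. Related Works

Querying on the current decision boundary goes back at least to Kinzel and Ruján [6]. Seung, Opper and Sompolinsky [7] linked information gain to exponential decay of the error, and Freund et al. [8] proved such decay for Query-by-Committee without noise. The volume analysis of [1] was extended to neural networks in [5]. Uncertainty sampling with gradient updates is analyzed in [12], [13].

Label bounds of order $d\log(1/\varepsilon)$, up to further logarithmic terms, are known for log-concave data [9]. They hold on the sphere under bounded noise with an additional factor $\rho^{-2}$ [10], and for more general data by simulating membership queries on a pool [11]. These results allow broader distributions or noise than ours. They use other query rules and do not identify the leading constant.

The closest antecedent is one-dimensional. Bisection at the posterior median achieves capacity [14]–[16]. Related schemes for finite classes optimize an information criterion over a rich set of queries [17]. If queries can be synthesized freely, learning a halfspace also reduces to one-dimensional searches [18]. The rule studied here picks from random points and looks only at the posterior mean. To our knowledge, it was not known to achieve capacity even for the uniform prior without noise.

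Our proofs borrow two general ideas. Charging covariances to the decrease of a potential is familiar from correlation rounding and stochastic localization [19], [20]. The compression step combines Occam's razor [21] with Kelly betting [22].

### B. Outline

Section II describes the algorithm. Section III states the partition theorem and derives the label bounds from it. Section IV concludes. The appendix contains elementary facts, the proof of the partition theorem and the treatment of finite pools.

## II. Background

We write $\mu(\varphi)=\int\varphi\,d\mu$, and $\mathbf{cg}(\mu)=\int w\,d\mu(w)$ for the center of gravity. The *direction* of $c\neq0$ is $c/\|c\|$, and that of $0$ is a uniformly random unit vector. Constants in $O(\cdot)$ are absolute. Minimizers over compact sets are chosen measurably.

### A. Localization with Noisy Cuts

Let $x_t$ and $y_t$ be the query and the label in round $t=0,1,\dots$. Put $s_t(w)=\operatorname{sign}\langle w,x_t\rangle$, and call $b_t=\mu_t(s_t)$ the *imbalance* of the cut. Given the past and $x_t$, the label equals $y$ with probability $(1+\rho yb_t)/2$. The posterior becomes

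$$d\mu_{t+1}(w)=\frac{1+\rho y_ts_t(w)}{1+\rho y_tb_t}\,d\mu_t(w). \tag{2}$$

For the uniform prior and $\eta=0$, this is the usual cutting-plane update. In that case $\mathbf{cg}(\mu_t)$ is a positive multiple of the center of gravity of the version space within the unit ball.

### B. Query Point Generation

**Algorithm 1 (Active-BPM).**

1. For $t=0,\dots,m-1$, compute a direction $u_t$, query the candidate $x_t$ that minimizes $|\langle u_t,x\rangle|$, and apply (2).
2. Query $k$ fresh Gaussian points, applying (2) each time.
3. Return the direction $\hat u$ of $\mathbf{cg}(\mu_{m+k})$.

We consider three implementations of step 1.

- **(Q1)** $u_t$ is the direction of $\mathbf{cg}(\mu_t)$. The candidates are a fresh block of $n$ points.
- **(Q2)** $u_t$ is the direction of the average of $M$ independent draws from $\mu_t$. The candidates are all unqueried points of a single pool of $N$ points.
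- **(Q3)** $u_t$ is the direction of $\mathbf{cg}(\mu_t)$. The candidates are as in (Q2).

Implementations (Q2) and (Q3) are the sampled and exact rules of [1]. The pseudocode there cuts only after a mistake, whereas we keep every label.

### C. Central Queries

All three implementations will be compared with the following model.

**Definition 1 (Central queries).** Queries are *$\zeta$-central* if $x_t=g_t+z_tu_t$, where:

- $u_t\in\mathbb S$ and $z_t\in[-\zeta,\zeta]$ are chosen from the past and from randomness independent of $w^*$;
- the line $\mathbb Ru_t$ passes within distance $\zeta$ of $\mathbf{cg}(\mu_t)$;
- $g_t$ is a fresh standard Gaussian vector in $u_t^\perp$.

We let $\mathcal F_t$ contain everything the learner knows just before $g_t$ is drawn. The law of $w^*$ given $\mathcal F_t$ is $\mu_t$.

For $a\in\mathbb S$, let $P_a$ be the orthogonal projector onto $a^\perp$, and write $\sin(w,a)=\|P_aw\|$.

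**Definition 2 (Spread).** The *spread* of $\mu$ is $\sigma(\mu)=\min_{a\in\mathbb S}\mu(\sin(\cdot,a))$. For $\tau\in(0,1/2]$, let

$$T=\min\{t:\sigma(\mu_t)\le\tau\}.$$

The spread measures how well the target is known up to sign. As a minimum of martingales, $\sigma(\mu_t)$ is a supermartingale.

## III. Results

Facts (F1)–(F3), used below, are collected in Appendix A. We put $I=C\ln2$, so that $\rho^2/2\le I\le\rho^2\ln2$.

### A. Centers of Gravity Give Balanced Cuts

For a general measure, a cut through the center of gravity can be arbitrarily unbalanced. Over a whole run, this cannot happen often.

**Theorem 1 (Amortized Partition of Arbitrary Measures).** *Let $\mu_0$ be any prior, let the queries be $\zeta$-central with $0\le\zeta\le\tau$, and put $B_t=\mathbb E[b_t^2\mid\mathcal F_t]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\rho^2\sum_{t<T}\Big(B_t-\frac{72\zeta}{\tau}\Big)_+\le2^{28}\ln\frac2{\tau\delta}.$$

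*Proof.* See Appendix B. ∎

For $\zeta=0$, the total squared imbalance is bounded independently of the dimension, the prior and the number of rounds. In a long run, the typical cut therefore splits the posterior almost exactly in half.

### B. Balanced Cuts Cannot Be Compressed

By Theorem 1, the labels resemble fair coin flips, so no classifier from a short list can predict them for long. Yet an approximation of $w^*$ predicts them whenever $u_t$ is far from $\pm w^*$. Such rounds must therefore be few.

**Proposition 1.** *Let the queries be $\zeta$-central with $0<\zeta\le\tau$. Let $0<\gamma\le1/100$, $r\ge\zeta$, $R=24r/\gamma^2$ and $\delta\in(0,1)$. Let $J$ be a fixed interval of rounds, and $\mathcal N$ a list of at most $e^\Lambda$ unit vectors known when $J$ begins. Outside an event of probability at most $4\delta$, the following holds.*

*If $T>\max J$ and some member of $\mathcal N$ is within distance $r$ of $w^*$, then the number $\nu$ of rounds $t\in J$ with $\sin(w^*,u_t)>R$ satisfies*

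$$(1-11\gamma)\,I\nu\le\Lambda+144\,I|J|\frac\zeta\tau+O\!\Big(\frac1\gamma\ln\frac2{\tau\delta}\Big).$$

*Proof.* Put $\rho'=(1-\gamma^2)\rho$. Say that $w\in\mathcal N$ *bets* in round $t\in J$ if $\sin(w,u_t)\ge R/2$, and define

$$G(w)=\prod_{t\in J:\ w\text{ bets}}\big(1+\rho'y_ts_t(w)\big),\qquad Z=\prod_{t\in J}(1+\rho y_tb_t).$$

*Upper bound on $G$.* Given $\mathcal F_t$ and $x_t$, the factor that round $t$ contributes to $G(w)/Z$ has mean at most one. Hence $\mathbb E\sum_{w\in\mathcal N}G(w)/Z\le e^\Lambda$. Also $\mathbb E[1+\rho y_tb_t\mid\mathcal F_t]=1+\rho^2B_t$, so $Z\exp(-\rho^2\sum_{t\in J}B_t)$ has mean at most one.

Apply Markov's inequality to both quantities, and then Theorem 1. Outside an event of probability $3\delta$, if $T>\max J$, every $w\in\mathcal N$ satisfies

$$\ln G(w)\le\Lambda+72\rho^2|J|\frac\zeta\tau+O\!\Big(\ln\frac2{\tau\delta}\Big). \tag{3}$$

*Lower bound on $G$.* Now condition also on $w^*$, and let $w$ be the first member of $\mathcal N$ within distance $r$ of it. In a betting round, compare both $s_t(w)$ and $s_t(w^*)$ with $\operatorname{sign}\langle g_t,w\rangle$. By (F2), they differ from each other with conditional probability at most

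$$\frac{2\zeta+2(r+\zeta)}{R/2}\le\frac{\gamma^2}2.$$

Thus $y_ts_t(w)$ has conditional mean at least $\rho'$. By (F3),

$$\mathbb E\big[(1+\rho'y_ts_t(w))^{-\gamma}\mid\mathcal F_t,w^*\big]\le e^{-\gamma(1-11\gamma)I}.$$

If $\nu'$ is the number of betting rounds, it follows that $G(w)^{-\gamma}e^{\gamma(1-11\gamma)I\nu'}$ has mean at most one. Outside an event of probability $\delta$,

$$\ln G(w)\ge(1-11\gamma)I\nu'-\gamma^{-1}\ln(1/\delta).$$

Since $r\le R/2$, the triangle inequality gives $\nu'\ge\nu$. Combining this with (3) and $\rho^2\le2I$ proves the claim. ∎

We apply Proposition 1 twice. The first application shows that the query direction visits the target. The second shows that it then stays nearby most of the time.

**Proposition 2.** *There is an absolute constant $A_1$ with the following property. Let $\alpha,\tau\in(0,1/2]$, and let the queries be $\zeta$-central with $0<\zeta\le\alpha^2\tau/A_1$. If*

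$$mC\ge(1+\alpha)H(\zeta)+\frac{A_1}\alpha\log_2\frac m\tau,$$

*then $\Pr[T>m]\le\tau$.*

*Proof.* Put $L=\ln(m/\tau)$ and $\delta=\tau^2/16$, so that $\ln(2/(\tau\delta))=O(L)$. Let $J_2$ consist of the last $\lceil A_2L/I\rceil$ of the $m$ rounds, and $J_1$ of the earlier ones. We choose the absolute constant $A_2$ large, and then $A_1$ large in terms of $A_2$. In particular, $J_1$ is nonempty and $144\zeta/\tau\le\alpha/100$. We work on $\{T>m\}$, outside the exceptional events of the two applications below. These have total probability at most $8\delta$.

First apply Proposition 1 to $J_1$, with $\gamma=\alpha/100$, $r=\zeta$ and $\mathcal N$ a smallest $\zeta$-cover of $\mathcal K$. Its radius $R$ is $R_1=O(\zeta/\alpha^2)$. If $\nu=|J_1|$, then, since $(1-12\gamma)^{-1}\le1+\alpha$,

$$I|J_1|\le(1+\alpha)H(\zeta)\ln2+O(L/\alpha).$$

This contradicts the hypothesis on $m$, because $I|J_2|\le(A_2+1)L$. So $\sin(w^*,u_t)\le R_1$ for some $t\in J_1$.

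By (F1), $w^*$ is then within distance $2R_1$ of the list $\{\pm u_t:t\in J_1\}$, which has at most $2m\le e^L$ members. Apply Proposition 1 to $J_2$ and this list, with $\gamma=1/100$ and $r=2R_1$. Its radius is $R_2=O(\zeta/\alpha^2)\le\tau/6$, and it gives

$$0.89\,I\nu\le0.01\,I|J_2|+O(L).$$

Hence $\sin(w^*,u_t)\le R_2$ for a strict majority of the rounds $t\in J_2$.

Let $a$ be the first $u_j$, $j\in J_2$, such that $\sin(u_j,u_t)\le2R_2$ for a strict majority of $t\in J_2$. If there is none, put $a=u_0$. On our event such a vector exists. Two strict majorities intersect, so $\sin(w^*,a)\le3R_2\le\tau/2$.

The learner knows $a$ after $m$ rounds, and $\sigma(\mu_m)>\tau$ on $\{T>m\}$. Therefore

$$\tau\Pr[T>m]\le\mathbb E\big[\sin(w^*,a)\mathbf 1_{T>m}\big]\le\frac\tau2\Pr[T>m]+8\delta,$$

which gives $\Pr[T>m]\le16\delta/\tau=\tau$. ∎

### C. Active Learning at Capacity

When one pool is reused, earlier queries distort the law of the remaining points. The next statement controls this effect.

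**Proposition 3.** *Let $\alpha,\tau,\zeta,m$ satisfy the numerical conditions of Proposition 2. Then Algorithm 1 has $\Pr[T>m]=O(\tau)$ in each of the following cases:*

1. *(Q1) is used with $n\ge(2/\zeta)\ln(m/\zeta)$;*
2. *(Q2) is used with $M\ge d(m/\zeta)^4$ and $N\ge M^2$;*
3. *$\eta=0$, and (Q3) is used with $N\ge d^2(m/\zeta)^8$.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Active-BPM Achieves Capacity).** *There is an absolute constant $A$ with the following property. Let $\mu_0$ be any prior on $\mathcal K\subseteq\mathbb S$, let $\eta\in[0,1/2)$ and $\alpha,\varepsilon\in(0,1/2]$, and put $\zeta=\alpha^2\varepsilon/A$. Let $m$ satisfy (1), and let $k=\lceil A\rho^{-2}\ln(1/\varepsilon)\rceil$. In each of the three cases of Proposition 3, Algorithm 1 on Gaussian data satisfies*

$$\mathbb E\operatorname{err}(\hat u)\le\varepsilon,$$

*where the expectation includes $w^*\sim\mu_0$. If $\eta=0$ and $\mu_0$ is uniform on $\mathbb S$, the same holds with $k=0$.*

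*Proof.* Take $\tau=\varepsilon/A_3$ with $A_3$ a large absolute constant. For $A$ large in terms of $A_1$ and $A_3$, Proposition 3 applies. The spread is a supermartingale with values in $[0,1]$, so

$$\mathbb E\sigma(\mu_m)\le\tau+\Pr[T>m]=O(\tau).$$

It suffices to find an estimator $\hat a$, computed from the observations, with $\mathbb E\|\hat a-w^*\|=O(\tau)$. Indeed, let $c=\mathbf{cg}(\mu_{m+k})$. Jensen's inequality gives $\mathbb E\|c-\hat a\|\le\mathbb E\|w^*-\hat a\|$. Also $\|\hat u-c\|=1-\|c\|\le\|w^*-c\|$. Hence

$$\mathbb E\operatorname{err}(\hat u)\le\tfrac12\mathbb E\|\hat u-w^*\|\le2\,\mathbb E\|\hat a-w^*\|,$$

which is at most $\varepsilon$ for large $A_3$. Let $a$ attain $\sigma(\mu_m)$. Only its sign remains to be chosen.

*General case.* Choose $\hat a=\pm a$ by a majority vote of $y\operatorname{sign}\langle a,x\rangle$ over the last $k$ queries. If $\sin(w^*,a)\le1/2$, each vote has mean at least $2\rho/3$ in the correct direction. By Hoeffding's inequality, the vote then fails with probability at most $e^{-2k\rho^2/9}\le\tau$. By (F1) and Markov's inequality,

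$$\mathbb E\|\hat a-w^*\|\le(\sqrt2+4)\,\mathbb E\sigma(\mu_m)+2\tau=O(\tau).$$

*Uniform prior, $\eta=0$, $k=0$.* Orient $a$ so that $q=\mu_m\{\langle w,a\rangle<0\}\le1/2$. Let $Y$ be a standard Gaussian vector conditioned on the convex cone of consistent classifiers. Then $w=Y/\|Y\|$ has law $\mu_m$ and is independent of $\|Y\|$, which has the $\chi_d$ law.

A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian [24]. It therefore satisfies the Gaussian isoperimetric inequality. With $\Phi$ the normal distribution function, which is log-concave, this gives

$$\Pr[\langle Y,a\rangle<-\tfrac15]\le\Phi\big(\Phi^{-1}(q)-\tfrac15\big)\le2\Phi(-\tfrac15)\,q\le0.85\,q.$$

On the other hand, since $d\ge2$,

$$\Pr[-\tfrac15\le\langle Y,a\rangle<0]\le q\Pr[\|Y\|\le\tfrac25]+\mu_m\{|\langle w,a\rangle|\le\tfrac12\}\le0.08\,q+1.2\,\sigma(\mu_m).$$

Adding the two bounds yields $q\le18\sigma(\mu_m)$. Thus $\mu_m(\|w-a\|)\le\sqrt2\sigma(\mu_m)+2q\le38\sigma(\mu_m)$, and $\hat a=a$ will do. ∎

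### D. Optimality

The converse is the standard argument of Fano.

**Proposition 4.** *Suppose a learner makes $n_0$ adaptive queries at arbitrary points and has expected error at most $\varepsilon$ under $\mu_0$. Let $\alpha\in(0,1)$, and let $\beta$ be the supremum of the prior masses of caps of angular radius $\pi\varepsilon/\alpha$. Then*

$$n_0C\ge(1-\alpha)\log_2(1/\beta)-1.$$

*Proof.* Given the past and the query, a label has entropy at most one bit, and entropy $h(\eta)$ if $w^*$ is also given. So the mutual information between $w^*$ and the output is at most $n_0C$. The event $\{\operatorname{err}\le\varepsilon/\alpha\}$ has probability at least $1-\alpha$ under their joint law, and at most $\beta$ under the product of the marginals. Data processing for relative entropy gives the bound. ∎

**Corollary 1 (All halfspaces).** *Fix $\eta<1/2$, and let $d\to\infty$ and $\varepsilon\to0$. With the uniform prior, in each case of Proposition 3, Algorithm 1 has expected error at most $\varepsilon$ on every target using*

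$$(1+o(1))\,\frac{d\log_2(1/\varepsilon)}{1-h(\eta)}$$

*labels and $\mathrm{poly}(d,1/\varepsilon)$ unlabeled points. Under (Q1), $(d/\varepsilon)\,\mathrm{polylog}(d/\varepsilon)$ unlabeled points suffice. Every learner with this error guarantee needs a budget of $(1-o(1))\,d\log_2(1/\varepsilon)/(1-h(\eta))$ labels.*

*Proof.* Take $\alpha=\max\{d^{-1/2},1/\log_2(1/\varepsilon)\}$. For the upper bound, use $H(r)\le d\log_2(3/r)$ in Theorem 2. By rotation invariance, the expected error is the same for every target. For the lower bound, use Proposition 4 and the fact that a cap of angular radius $\phi\le\pi/2$ has uniform measure at most $\phi^{d-1}$. ∎

**Corollary 2 (Any class).** *Let $\mathcal K\subseteq\mathbb S$, with parameters as in Theorem 2. There is a random choice of prior for which Algorithm 1 has expected error at most $3\varepsilon$ on every target in $\mathcal K$. Conversely, there is a prior on $\mathcal K$ under which expected error $\varepsilon$ requires a budget of $((1-\alpha)H(7\varepsilon/\alpha)-1)/C$ labels.*

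*Proof.* The algorithm draws a bounded number of unlabeled points. Choose a finite $\mathcal K'\subseteq\mathcal K$ so fine that each target has a neighbor in $\mathcal K'$ that classifies all these points identically with probability at least $1-\varepsilon$. Let the algorithm return an arbitrary vector if (2) is ever undefined.

For each prior on $\mathcal K'$, Theorem 2 supplies a learner with average error at most $\varepsilon$. By the minimax theorem, a mixture of these learners has error at most $2\varepsilon$ on every member of $\mathcal K'$. It therefore has error at most $3\varepsilon$ on $\mathcal K$.

For the converse, take a maximal subset of $\mathcal K$ with pairwise distances greater than $7\varepsilon/\alpha$. It is a cover at that radius, and each cap in Proposition 4 contains at most one of its points. Use the uniform prior on it. ∎

For example, $s$-sparse classifiers have $H(r)\le\log_2\binom ds+s\log_2(3/r)$. The cost of finding the support and the cost of refining the coefficients add, and both are paid at capacity.

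## IV. Conclusion and Future Directions

On Gaussian data, querying at the center of gravity turns almost the full capacity of each label into accuracy, provided the entropy of the class dominates the logarithmic term in (1). The balance of the cuts does not come from convexity. An unbalanced central cut lowers a potential in expectation, and the logarithm of that potential has a range of only $O(\log(1/\varepsilon))$.

Several questions remain. With noisy labels, we have not treated the exact center on a single reused pool, nor shown how to compute the center efficiently. It would be valuable to allow other data distributions or an unknown noise rate. Finally, Corollary 1 shows that Active-SVM cannot beat Active-BPM to first order in our setting. We have not proved that it is strictly worse, as the experiments of [1] suggest.

## Appendix

### A. Preliminaries

**(F1) The sine distance.** For unit vectors,

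$$\sin(w,a)=\|ww^\top-aa^\top\|_F/\sqrt2=\|P_w-P_a\|_{\rm op}.$$

In particular, it obeys the triangle inequality. Also $\sin(w,a)\le\min_\pm\|w\pm a\|\le\sqrt2\sin(w,a)$.

By Schoenberg's theorem [23], Euclidean space with the square root of its distance embeds isometrically in a Hilbert space. So there is a continuous Hilbert-valued map $F$ on $\mathbb S$ with

$$\|F(w)-F(a)\|^2=\sin(w,a).$$

**(F2) Gaussian signs.** For a standard Gaussian $g$ and nonzero $v,v'$, the signs of $\langle g,v\rangle$ and $\langle g,v'\rangle$ differ with probability $\angle(v,v')/\pi$. Equivalently, their product has mean $\kappa(\cos\angle(v,v'))$, where $\kappa(t)=\frac2\pi\arcsin t$. Moreover, for a vector $e$ and a scalar $z$,

$$\Pr\big[\operatorname{sign}\langle g,v\rangle\ne\operatorname{sign}(\langle g,v+e\rangle+z)\big]\le2(\|e\|+|z|)/\|v\|.$$

To see this, we may assume $\|e\|\le\|v\|/2$. Adding $e$ changes the sign with probability at most $\|e\|/(2\|v\|)$. Adding $z$ then changes it with probability at most $|z|/\|v+e\|$.

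**(F3) Betting.** Let $0<\gamma\le1/100$ and $\rho'=(1-\gamma^2)\rho$. If a random sign $\xi$ has mean at least $\rho'$, then

$$\mathbb E(1+\rho'\xi)^{-\gamma}\le e^{-\gamma(1-11\gamma)I}.$$

*Proof.* Put

$$i(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

Then $I=i(\rho)$ and $i(x)\ge x^2/2$. Comparing series and using $h(p)\le2\sqrt p$,

$$I-i(\rho')\le\rho^2\big(i(1)-i(1-\gamma^2)\big)=\rho^2h(\gamma^2/2)\ln2\le2\gamma I.$$

By monotonicity, we may assume $\mathbb E\xi=\rho'$. Then $X=\ln(1+\rho'\xi)$ has mean $i(\rho')$. Since $(1-x)^{1/4}|\ln(1-x)|\le4x$ on $[0,1)$, we have $\mathbb E[X^2\max(1,e^{-\gamma X})]\le9\rho'^2\le18\,i(\rho')$. Taylor's formula gives $\mathbb Ee^{-\gamma X}\le1-\gamma(1-9\gamma)i(\rho')$, and the claim follows. ∎

### B. Amortized Partition of Arbitrary Measures

We construct a potential and show that its expected relative decrease controls the squared imbalance. For $a\in\mathbb S$ and $\lambda\in[\tau,1]$, define

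$$\omega(w)=\frac{\sin(w,a)+\lambda}{\sqrt\lambda},\qquad f(w)=\Big(\frac{P_aw}{\sqrt\lambda},\ \sqrt\lambda\,w,\ F(w)-F(a)\Big).$$

Expanding the squares shows that $\|f\|\le\omega$. With $p=\mu(\omega)$ and $q=\mu(f)$, put

$$\ell_{a,\lambda}(\mu)=2p-\frac{\|q\|^2}p\in[p,2p],\qquad\Psi(\mu)=\min_{a,\lambda}\sqrt{\ell_{a,\lambda}(\mu)}.$$

We always have $\omega\ge\sqrt\tau$, and $\omega\le2$ when $\lambda=1$. Hence

$$\tau^{1/4}\le\Psi\le2. \tag{4}$$

Fix a round $t<T$, condition on $\mathcal F_t$, and drop the index $t$. Let $(a,\lambda)$ attain $\Psi(\mu)$. Write $\operatorname{Cov}(\varphi)=\mu(\varphi s)-\mu(\varphi)b$, and set

$$\Delta=\frac{|\operatorname{Cov}(\omega)|+\|\operatorname{Cov}(f)\|}p.$$

**Lemma 1.** *For any query, the next posterior $\mu'$ satisfies $\mathbb E_y\Psi(\mu')\le(1-2^{-12}\rho^2\Delta^2)\Psi(\mu)$.*

*Proof.* Keep $(a,\lambda)$ fixed, and let primes denote values at $\mu'$. Since $\Psi(\mu')\le\sqrt{\ell'}$, it suffices to bound $\mathbb E\sqrt{\ell'/\ell}$. Put $e=q/p$, $e'=q'/p'$ and $D=q'-p'e$. Then

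$$\ell'=(2+\|e\|^2)p'-2\langle q',e\rangle-\|D\|^2/p'.$$

The first two terms together have mean $\ell$. So $X=\ell'/\ell-1$ and $V=\|D\|^2/(p'\ell)$ satisfy $\mathbb EX=-\mathbb EV$. The identity $\sqrt{1+X}=1+X/2-(\sqrt{1+X}-1)^2/2$ gives

$$\mathbb E\sqrt{\ell'/\ell}=1-\tfrac12\mathbb E\big[V+(\sqrt{1+X}-1)^2\big]. \tag{5}$$

Consider a label $y$ with $yb\ge0$. It has probability at least $1/2$, and by (2) it gives $p'\le2p$. Consequently

$$1+X\le4,\qquad(\sqrt{1+X}-1)^2\ge X^2/9,\qquad\|D\|\le2p\sqrt V.$$

Next,

$$\ell'-\ell=(p'-p)(2-\|e\|^2)+p'(\|e\|^2-\|e'\|^2).$$

Since $\|e\|,\|e'\|\le1$ and $D=p'(e'-e)$, this implies $|p'-p|\le2p|X|+2\|D\|$. Also $\|q'-q\|\le\|D\|+|p'-p|$. Therefore

$$|p'-p|+\|q'-q\|\le p\big(4|X|+10\sqrt V\big)\le16p\sqrt{X^2/9+V}.$$

By (2), the left side equals $\rho p\Delta/(1+\rho|b|)\ge\rho p\Delta/2$. For this label, the bracket in (5) is thus at least $2^{-10}\rho^2\Delta^2$. For the other label it is nonnegative. ∎

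The next lemma is where the center of gravity is used.

**Lemma 2.** *For a $\zeta$-central query with $\zeta\le\tau<\sigma(\mu)$, we have $\mathbb E_gb^2\le2^{16}\,\mathbb E_g\Delta^2+72\zeta/\tau$.*

*Proof.* Write $\sigma=\sigma(\mu)$, $v=P_uw$ and $S=\mu(\|v\|)$. Then $S\ge\sigma$, and centrality gives $\|\mu(v)\|\le\zeta$.

*Step 1: the potential controls two covariances.* Taking $\lambda=\sigma$ and an axis that attains the spread gives $\ell\le4\sqrt\sigma$. So the minimizer $(a,\lambda)$ satisfies

$$p=\frac{S_a}{\sqrt\lambda}+\sqrt\lambda\le4\sqrt\sigma,\qquad\text{where }S_a=\mu(\sin(\cdot,a))\ge\sigma.$$

It follows that $\sqrt\sigma/4\le\sqrt\lambda\le4\sqrt\sigma$ and $S_a\le4\sigma$. In particular, $\sin(a,u)\le S_a+S\le5S$. Reading off the components of $\omega$ and $f$ gives

$$|\operatorname{Cov}(\sin(\cdot,a))|\le16\sigma\Delta,\qquad\|P_a\operatorname{Cov}(w)\|\le16\sigma\Delta,$$

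$$\|\operatorname{Cov}(w)\|\le16\Delta,\qquad\|\operatorname{Cov}(F)\|\le4\sqrt\sigma\,\Delta.$$

By (F1), $\|P_u-P_a\|_{\rm op}\le5S$, $\|F(u)-F(a)\|\le\sqrt{5S}$, and

$$\|v\|=\sin(w,a)-2\langle F(w)-F(a),F(u)-F(a)\rangle+\sin(a,u).$$

Therefore

$$|\operatorname{Cov}(\|v\|)|\le34S\Delta,\qquad\|\operatorname{Cov}(v)\|\le96S\Delta. \tag{6}$$

*Step 2: an inequality for random cuts.* On $[-1,1]$,

$$\kappa(t)\le\tfrac2\pi t+t\,\kappa(t).$$

For $t\le0$, this follows from $\kappa(t)\le2t/\pi$ and $t\kappa(t)\ge0$. For $t\ge0$, the power series of $\arcsin$ gives $\kappa(t)-2t/\pi\le(1-2/\pi)t^3\le2t^2/\pi\le t\kappa(t)$.

Apply the inequality to $t=\cos\angle(v,v')$, multiply by $\|v\|\|v'\|$, and integrate against $\mu\otimes\mu$. With $s^\circ(w)=\operatorname{sign}\langle g,v\rangle$, (F2) yields

$$\mathbb E_g\,\mu(\|v\|s^\circ)^2\le\tfrac2\pi\|\mu(v)\|^2+\mathbb E_g\|\mu(vs^\circ)\|^2\le\zeta^2+\mathbb E_g\|\mu(vs^\circ)\|^2. \tag{7}$$

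*Step 3: the offset.* The signs $s$ and $s^\circ$ can differ only where $|\langle g,v\rangle|\le\zeta$. Exchanging them changes each of $\mu(\|v\|s)$ and $\mu(vs)$ by at most

$$U=2\mu\big(\|v\|\mathbf 1_{|\langle g,v\rangle|\le\zeta}\big).$$

We have $U\le2S$ and $\mathbb E_gU\le2\zeta$, so $\mathbb E_gU^2\le4S\zeta$. Now use the identities

$$Sb=\mu(\|v\|s)-\operatorname{Cov}(\|v\|),\qquad\mu(vs)=\operatorname{Cov}(v)+b\,\mu(v).$$

Together with (6), (7) and the triangle inequality in $L^2(g)$, they give

$$S\|b\|_{L^2}\le130\,S\|\Delta\|_{L^2}+4\sqrt{S\zeta}+2\zeta.$$

Since $\zeta\le\tau\le S$, we obtain $\|b\|_{L^2}\le130\|\Delta\|_{L^2}+6\sqrt{\zeta/\tau}$. Squaring proves the lemma. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, the process

$$\Psi(\mu_t)\exp\Big(2^{-28}\rho^2\sum_{j<t}(B_j-72\zeta/\tau)_+\Big),$$

stopped at $T$, is a nonnegative supermartingale that starts at a value of at most $2$. With probability at least $1-\delta$, it never exceeds $2/\delta$. The lower bound in (4) completes the proof. ∎

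### C. From Central Queries to Finite Pools

We prove Proposition 3.

*Fresh candidates.* Among $n$ fresh Gaussian points, the one closest to $u^\perp$ has the form $g+zu$. Here $g$ is standard Gaussian in $u^\perp$ and independent of $z$, and $\Pr[|z|>r]\le e^{-nr/2}$.

Modify a run with fresh candidates in two ways. Replace $u_t$ by the direction of $\mathbf{cg}(\mu_t)$ whenever the line $\mathbb Ru_t$ misses that point by more than $\zeta$. Replace $z_t$ by zero whenever $|z_t|>\zeta$. The modified run is $\zeta$-central, so Proposition 2 applies to it. In case 1, a modification occurs with probability at most $me^{-n\zeta/2}\le\tau$. This settles that case.

For cases 2 and 3, let the *fresh run* use $N-t$ new candidates in round $t$. In case 3, put $M=\sqrt N$. In the fresh run, $\mathbb E|z_t|\le4/N$. In case 2, the sampled center has mean squared error at most $1/M$. A modification therefore occurs with probability at most $4m/(N\zeta)+m/(M\zeta^2)=O(\tau)$. Hence $\Pr[T>m]=O(\tau)$ for the fresh run. It remains to couple this run with the actual one up to time $\min(T,m)$.

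*Coupling.* In the actual run, put $z_j=\langle x_j,u_j\rangle$. Given the earlier directions, queries and labels, the $N-t$ unqueried points are independent Gaussians conditioned to avoid

$$E_t=\bigcup_{j<t}\{x:|\langle x,u_j\rangle|\le|z_j|\}.$$

This follows by induction, because revealing a minimizer only tells us that the other points have larger values.

Generate these points from the fresh candidates by replacing each candidate in $E_t$ with an independent conditioned draw. The selected point changes only if the original winner lies in $E_t$ or the new winner is a replacement.

The first event has probability at most $\sum_{j<t}|z_j|/\sin(u_j,u_t)$, because $\langle g_t,u_j\rangle$ is Gaussian with standard deviation $\sin(u_j,u_t)$. The final points are independent of the set of replaced indices. So the probability of the second event is the Gaussian measure of $E_t$, which is at most $\sum_{j<t}|z_j|$. While the queries agree, the labels and the next directions can be coupled to agree as well.

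Thus the runs separate before $\min(T,m)$ with probability at most

$$\frac{4m^2M}N+\sum_{j<t<m}\Pr\big[t<T,\ \sin(u_j,u_t)\le1/M\big], \tag{8}$$

where the probabilities refer to the fresh run. We show that each term of the sum is $O(\sqrt d/(\tau\sqrt M))$. Since $M\ge d(m/\zeta)^4$, $N\ge M^2$ and $\zeta\le\tau$, this makes (8) of order $O(\tau)$.

*Case 2.* If $t<T$, then $\mu_t(\|P_{u_j}w\|^2)>\tau^2$. So some unit vector $e\perp u_j$ has $\mu_t(\langle w,e\rangle^2)\ge\theta^2$, where $\theta=\tau/\sqrt d$. Let $\bar X$ be the average of $X=\langle w,e\rangle\in[-1,1]$ over the $M$ draws. The sampled center has norm at most one, so $\sin(u_j,u_t)\ge|\bar X|$.

If $\operatorname{Var}X\ge\theta^2/2$, the Berry–Esseen inequality and $\mathbb E|X-\mathbb EX|^3\le2\operatorname{Var}X$ give $\Pr[|\bar X|\le1/M]=O(1/(\theta\sqrt M))$. Otherwise $|\mathbb EX|\ge\theta/\sqrt2\ge2/M$, and Chebyshev's inequality bounds the same probability by $4/M$.

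*Case 3.* Without noise, $\langle x_j,w\rangle$ has constant sign under $\mu_t$. Hence

$$\mu_t(|\langle x_j,w\rangle|)=|\langle x_j,\mathbf{cg}(\mu_t)\rangle|\le|z_j|+\|g_j\|\sin(u_j,u_t).$$

Define $W(w)=\sin(w,u_j)$ if $|\langle x_j,w\rangle|\le\sin(w,u_j)/\sqrt M$, and $W(w)=0$ otherwise. Then

$$\sin(w,u_j)\le\sqrt M\,|\langle x_j,w\rangle|+W(w).$$

Given $\mathcal F_j$ and $w^*$, the variable $\langle x_j,w^*\rangle$ is Gaussian with standard deviation $\sin(w^*,u_j)$. Therefore $\mathbb E\mu_t(W)=\mathbb EW(w^*)\le1/\sqrt M$. On the event in (8),

$$\tau<\mu_t(\sin(\cdot,u_j))\le\sqrt M\,|z_j|+\|g_j\|/\sqrt M+\mu_t(W).$$

The right side has expectation $O(\sqrt{d/M})$. Markov's inequality gives the required bound, which completes the proof of Proposition 3. ∎
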